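# When Vector Dirty Paper with Unknown Spin and Stretch Attains the Kao–Sabharwal Prelog

Claude

*Autonomous unpublished manuscript*

## Abstract

Kao and Sabharwal bounded the capacity of a dirty paper channel in which known interference passes through an unknown matrix. With $M$ antennas and strong interference of dimension $M_s\le M$, their argument leaves at most $M-M_s/2$ degrees of freedom.

We determine when this prelog can be improved. For a compact symmetric uncertainty set that is path-connected up to sign and meets a mild rank condition, the prelog is attained if and only if $ABA=K$ for every $A$ in the set, where $B$ and $K$ are fixed real-linear maps and $K$ is injective. A two-symbol lattice strategy gives the lower bound, and the converse holds for all codes. For connected families of unitary matrices with unknown common phase, the condition is reciprocity. For a completely unknown unitary matrix, the degrees of freedom lie between $1/2$ and $2\sqrt{M/\pi}$.

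## I. Introduction

Costa [1] showed that additive Gaussian interference costs nothing when the transmitter knows it. The problem changes if the transmitter knows the interfering sequence but not the channel that it crosses. Compound models of this situation were introduced in [2] and [3], and an unknown phase was considered in [4].

Kao and Sabharwal [5] studied the vector problem, in which the interference is multiplied by an unknown matrix from a spectral-norm ball. Their converse passes to a small symmetric subset of the ball. For $M_s\le M$ it gives
$$\mathsf{DOF}\le M-M_s/2, \tag{1}$$
and one full-rank antipodal pair $\pm A$ already forces this bound. Since the ball contains a continuum of other matrices, it is natural to ask which of them make the channel worse than a single pair does.

Later lower bounds for compound dirty paper mostly concern finitely many states [6], [7]. Interference alignment preserves degrees of freedom in other finite-state compound networks [8]. A continuum of fading phases is treated in [9], but the interference there is real, so the receiver has a clean dimension. Closest in spirit to our work is [10], which uses entropy sumset inequalities to give a condition for $K/2$ degrees of freedom in the scalar interference channel, necessary for almost all gains. We know of no earlier characterization of equality in (1).

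The main result of this paper is such a characterization, for symmetric sets that are path-connected up to sign and satisfy a rank condition. Equality holds exactly when the set satisfies one quadratic matrix identity. Such sets can be very large: in the complex square case they can have half the dimension of the ball, with both spin and stretch varying continuously. No converse that tests only such a set can improve (1). For every other set in the class, (1) is strictly loose.

We also consider spin without stretch. An unknown symmetric unitary matrix leaves $M/2$ degrees of freedom, and under strong interference we find its capacity to within 1.51 bits per antenna. An arbitrary unitary matrix leaves only $O(\sqrt M)$ degrees of freedom, but never fewer than $1/2$.

Our codes combine lattice strategies [11] with real-linear processing of complex signals, as in [12]. Our converse uses entropy sumset calculus [13]. Comparing several projections $x+as$ with $s$ is the sum–difference problem of Katz and Tao [14], whose inequalities would improve (1) for the ball by a constant factor when $M_s=M$. The idea of studying all dilations that preserve an approximate group comes from sum–product theory [15].

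Section II gives the model, and Section III states and proves the characterization. Section IV specializes it to reciprocal spin, Section V treats arbitrary spin, and Section VI concludes.

## II. Problem Statement

The channel is
$$y[t]=x[t]+As[t]+z[t],$$
where $x,y,z$ have dimension $M$ and $s$ has dimension $M_s\le M$. The sequences $s$ and $z$ are independent, i.i.d., zero-mean Gaussian, with covariances $\sigma^2I$ and $I$. They are circularly symmetric in the complex case. The transmitter knows $s^n$ noncausally and has average power $P$.

The matrix $A$ is constant over a codeword and is known only to lie in a compact set $\mathcal A$. The capacity $C$ is the supremum of rates at which the average error probability vanishes uniformly over $\mathcal A$. Logarithms are base 2. With $\kappa=1/2$ for real and $\kappa=1$ for complex channels,
$$\mathsf{DOF}=\limsup_{P\to\infty}\frac{C}{\kappa\log P}.$$
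Every statement about $\mathsf{DOF}$ assumes strong interference: $\sigma^2$ is any function of $P$ with $\sigma^2\ge cP$ for a fixed $c>0$.

We call $\mathcal A$ *admissible* if

1. $\mathcal A=\mathcal A_+\cup(-\mathcal A_+)$ with $\mathcal A_+$ path-connected, and
2. there are $A_0,A_1\in\mathcal A$ such that $A_0$, $A_1$ and $A_0\pm A_1$ all have rank $M_s$.

The ball of [5], with finite positive radius, is admissible: take $A_1=A_0/2$. So is any compact path-connected complex set that contains a full-rank matrix and is invariant under multiplication by $e^{\mathrm i\theta}$: take $A_1=\mathrm iA_0$.

The model of [5] also has a direct channel matrix and colored interference. A fixed invertible direct matrix changes the power by a bounded factor, and a fixed nonsingular coloring can be absorbed into $A$. Neither affects the criterion below.

After scaling by $\sqrt2$, a complex channel is a real channel with twice the dimensions and power $2P$. We write $m$ and $m_s$ for the real dimensions of $x$ and $s$.

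## III. Tightness of the Upper Bound

**Theorem 1.** *Let $M_s\le M$ and let $\mathcal A$ be admissible. Then (1) holds, and the following are equivalent.*

*(a) $\mathsf{DOF}=M-M_s/2$.*

*(b) There are real-linear maps $B$ and $K$, with $K$ injective, such that*
$$ABA=K\quad\text{for all }A\in\mathcal A. \tag{2}$$

*(c) $C\ge\kappa(M-M_s/2)\log P-O(1)$ as $P\to\infty$, uniformly in $\sigma$.*

For complex channels, $B$ and $K$ may involve conjugation. It therefore suffices to prove the theorem for real channels, which we assume in the next three subsections. Clearly (c) implies (a).

### A. Lower Bound

**Lemma 2.** *Let $\mathcal A$ be a compact set of invertible $m\times m$ matrices, and let $\ell\ge1$. Put $\hat A=I_\ell\otimes A$. If the $m\ell\times m\ell$ matrix $L$ and the number $q>0$ satisfy $q\|L\|_F^2\le\ell P$, then for every $\sigma$,*
$$C\ge\frac1{2\ell}\min_{A\in\mathcal A}\log\frac{\det(q\hat A\hat A^T)}{\det\big(I+q(\hat A+L)(\hat A+L)^T\big)}-\frac m2\log\frac{\pi e}6. \tag{3}$$
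*In particular, if $\dim\ker(\hat A+L)\ge\rho$ for all $A\in\mathcal A$, then $C\ge\frac{\rho}{2\ell}\log P-O(1)$.*

*Proof.* By continuity in $q$, assume that the power inequality is strict. Put $N=m\ell$ and $\Delta=\sqrt{12q}$, and group the channel uses into $b$ blocks of length $\ell$. Draw codewords $(u_1,\dots,u_b)$ independently and uniformly from $[0,\Delta)^{Nb}$. In block $t$, send
$$x_t=Lr_t,\qquad r_t=(s_t-u_t)\bmod\Delta\in[-\Delta/2,\Delta/2)^N.$$
Then
$$\hat A^{-1}y_t\equiv u_t+e_t\pmod\Delta,\qquad e_t=\hat A^{-1}\big((\hat A+L)r_t+z_t\big).$$
Over the ensemble, the $r_t$ are i.i.d. uniform with covariance $qI$. Hence the $e_t$ are i.i.d. with mean zero and covariance
$$\Lambda_A=\hat A^{-1}\big(I+q(\hat A+L)(\hat A+L)^T\big)\hat A^{-T}.$$

Fix a $1/b$-net $\mathcal N\subset\mathcal A$ of size polynomial in $b$. The decoder accepts a codeword if, for some $A\in\mathcal N$, the sequence $(\hat A^{-1}y_t-u_t)_t$ is congruent to a point of the ellipsoid
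$$\sum_te_t^T\Lambda_A^{-1}e_t\le(1+\epsilon)Nb.$$
If the true matrix is in $\mathcal N$, the correct codeword is rejected with uniformly exponentially small probability, by the Chernoff bound. A given wrong codeword is uniform and independent of the output. By the volume of the ellipsoid, it is accepted with probability at most
$$|\mathcal N|\max_A\left[\Big(\frac{2\pi e(1+\epsilon)}{12q}\Big)^N\det\Lambda_A\right]^{b/2}.$$
For a rate below (3) and small $\epsilon$, the expected sum of the error probabilities over $\mathcal N$ thus tends to zero. By Markov's inequality, some codebook also meets the power constraint.

Finally, replacing $A$ by its nearest net point changes the joint law of message and output by $O(b\cdot b^{-2})$ in relative entropy. Pinsker's inequality extends reliability to all of $\mathcal A$. The last assertion follows by taking $q$ proportional to $P$. ∎

*Proof that (b) implies (c).* First let $m_s=m$, so that $A$, $B$ and $K$ are invertible. Take $\ell=2$ and
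$$L=-\begin{pmatrix}0&B^{-1}\\K&0\end{pmatrix},\qquad \hat A+L=\begin{pmatrix}A&-B^{-1}\\-K&A\end{pmatrix}.$$
By (2), the kernel of $\hat A+L$ contains $(v,BAv)$ for every $v\in\mathbb R^m$. Lemma 2 gives $C\ge\frac m4\log P-O(1)$.

In general, (2) forces every $A$ to have the same range as $K$. Use half the power for the square scheme on that range, and half on its interference-free orthogonal complement. ∎

### B. Normalized Entropy

We consider sequences indexed by $\nu$, with $P_\nu\to\infty$, blocklengths $n_\nu$ and conditioning variables $\Omega_\nu$. The index is suppressed. A *variable* is a sequence of random real matrices $U$ with a fixed number of rows, $n$ columns and $\mathbb E\|U\|_F^2=O(nP)$. Tuples of variables are stacked. Define
$$\mathsf d(U)=\lim_\nu\frac{H(\lfloor U\rfloor\mid\Omega)}{\frac n2\log P},\qquad \mathsf d(U\mid U')=\mathsf d(U,U')-\mathsf d(U').$$
Rounding is entrywise. The limit is along one fixed nonprincipal ultrafilter, so it always exists. Independence of variables means independence given $\Omega$.

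Say that $U'$ *determines* $U$ if $\mathsf d(U\mid U')=0$. This holds whenever $U-TU'$ has uniformly bounded entries for a fixed matrix $T$, because the conditional entropy is then $O(n)$.

By the second-moment bound, each row contributes at most 1 to $\mathsf d$. Call $U$ *full* if $\mathsf d(U)$ equals its number of rows. Then
$$\mathsf d(TU)=\operatorname{rank}T\quad\text{for full }U. \tag{4}$$
The upper bound follows by choosing a basis for the rows of $T$, and the lower bound by completing that basis.

Submodularity of entropy gives
$$\mathsf d(E)+\mathsf d(U,U')\le\mathsf d(U)+\mathsf d(U')\quad\text{if $U$ and $U'$ each determine $E$.} \tag{5}$$
Adding an independent variable cannot decrease $\mathsf d$. We need two further standard inequalities. If $D$ is independent of the pair $(U,U')$, then
$$\mathsf d(U+U')+\mathsf d(D)\le\mathsf d(U-D)+\mathsf d(U'+D). \tag{6}$$
If $D,U,U'$ are mutually independent, then
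$$\mathsf d(D+U+U')+\mathsf d(D)\le\mathsf d(D+U)+\mathsf d(D+U'). \tag{7}$$
The first is Ruzsa's triangle inequality in the form of [16]. It follows by applying (5) to $(U-D,U'+D)$ and $(U,U')$. The second is the Kaimanovich–Vershik inequality [17]. It follows by applying (5) to $(D+U,U')$ and $(D+U',U)$.

**Lemma 3.** *For any compact $\mathcal A$ there are $\Omega$ and a variable $V=(X,S)$ such that $S$ is full and $Y_A=X+AS$ satisfies*
$$\mathsf d(Y_A)\le m-\mathsf{DOF}\quad\text{for all }A\in\mathcal A.$$
*Before the limit, this holds with an $o(1)$ error that is uniform in $A$.*

*Proof.* Choose codes with $P\to\infty$, normalized rates $r/(\frac12\log P)\to\mathsf{DOF}$, and uniformly vanishing error. Let $W$ be the message, $X$ the input and $Z$ the noise. Split the interference into independent Gaussian parts $S+S'$, where $S$ has i.i.d. entries of variance $cP$. Put $\Omega=(W,S')$. Then $S$ is independent of $\Omega$ and is full.

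Give $S'$ to the receiver. Fano's inequality yields
$$\begin{aligned}
(1-o(1))nr-1&\le I(W;Y_A+Z\mid S')\le I(\Omega;Y_A+Z)\\
&\le H(\lfloor Y_A\rfloor)-H(\lfloor Y_A\rfloor\mid\Omega)+mn/2.
\end{aligned}$$
The last step holds because the fractional part of $Y_A$ has power at most one per entry. Now use $H(\lfloor Y_A\rfloor)\le mn(\frac12\log P+O(1))$. ∎

The pair $(Y_{A_0},Y_{-A_0})$ determines $V$. Therefore
$$m_s\le\mathsf d(V)\le\mathsf d(Y_{A_0})+\mathsf d(Y_{-A_0})\le2(m-\mathsf{DOF}), \tag{8}$$
which is (1).

### C. The Case of Equality

*Proof that (a) implies (b).* We first take $m_s=m$ and put $\mu=m/2$. Of the codes, we use only that $S$ is full and that $\mathsf d(Y_A)\le\mu$ for all $A\in\mathcal A$. By (8), $\mathsf d(V)=m$.

**Step 1: Conditioning to obtain small doubling.** We enlarge $\Omega$, without changing any $\mathsf d(TV)$, so that independent copies of $V$ satisfy
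$$\mathsf d(V_1-V_2)\le m. \tag{9}$$
This is an entropic Balog–Szemerédi–Gowers argument in the manner of [13]. Put
$$F=\tfrac12(A_0+A_1)A_0^{-1}Y_{A_0},\qquad G=\tfrac12(A_0-A_1)A_0^{-1}Y_{-A_0}.$$
Their sum is $\Sigma=Y_{A_1}$. By admissibility, any two of $F,G,\Sigma$ determine $V$. Hence each has $\mathsf d=\mu$, and each pair has $\mathsf d=2\mu$.

Let $(F',G')$ be a conditionally independent copy of $(F,G)$ given $(\Omega,\lfloor\Sigma\rfloor)$. Then $\mathsf d(F,G,F',G')=3\mu$. The variable $E=F-G'$ differs boundedly from $F'-G$. Applying (5) to $(F,G')$ and $(F',G)$ gives $\mathsf d(E)\le\mu$. Up to bounded errors, $F+F'=\Sigma+E$ and $G+G'=\Sigma-E$. Thus
$$\mathsf d(F+F'\mid\Sigma)\le\mu=\mathsf d(F\mid\Sigma), \tag{10}$$
and likewise for $G$.

Conditioning on $\Sigma$ itself would reveal too much about $V$. Instead, use fresh randomness to draw $\Theta_1$ from the law of $\lfloor\Sigma\rfloor$ given $(\Omega,\lfloor F\rfloor)$, and $\Theta_2$ from its law given $(\Omega,\lfloor G\rfloor)$. Then
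$$I(V;\Theta_1,\Theta_2\mid\Omega)\le I(\lfloor F\rfloor;\lfloor\Sigma\rfloor\mid\Omega)+I(\lfloor G\rfloor;\lfloor\Sigma\rfloor\mid\Omega).$$
The right side vanishes in the normalized limit. Passing to $\Omega^*=(\Omega,\Theta_1,\Theta_2)$ therefore preserves every $\mathsf d(TV)$. Write $\mathsf d^*$ for the new functional.

Let $F_1,F_2,\tilde F$ be independent given $\Omega^*$. The first two have the law of $F$ given $\Omega^*$, and $\tilde F$ has the law of $F$ given $(\Omega,\Theta_1)$. For $i=1,2$, the tuple $(\Omega,\Theta_1,\lfloor F_i\rfloor,\lfloor\tilde F\rfloor)$ is distributed as $(\Omega,\lfloor\Sigma\rfloor,\lfloor F\rfloor,\lfloor F'\rfloor)$. So (10) gives $\mathsf d^*(F_i+\tilde F)\le\mu$ and $\mathsf d^*(\tilde F)=\mu$.

Inequality (6), with $(U,U',D)=(-F_2,F_1,\tilde F)$, now gives $\mathsf d^*(F_1-F_2)\le\mu$. The same argument applies to $G$. Since $(F,G)$ is an invertible linear image of $V$, (9) follows. We drop the stars.

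**Step 2: A group of absorbed variables.** Let $V',V'',V_1,V_2,\dots$ be independent copies of $V$. Call a finite sum $U=\sum_jT_jV_j$, with fixed $2m\times2m$ matrices $T_j$, *absorbed* if
$$\mathsf d(V'+U)\le m.$$
We prove three properties.

*(i) The absorbed variables form an additive group containing every $V_j$.* By (9), $-V_j$ is absorbed. If $U$ is absorbed, then (7) and (9) give $\mathsf d(V'+U-V'')\le m$. Removing the independent summand $V'$ shows that $-U$ is absorbed. If $\tilde U$ is also absorbed, and possibly dependent on $U$, then (6) gives
$$\mathsf d(V'+U+\tilde U)\le\mathsf d(V'+U-V'')+\mathsf d(\tilde U+V'')-m\le m.$$

*(ii) For invertible $A\in\mathcal A$, this group is preserved by $J_A(x,s)=(As,A^{-1}x)$.* For absorbed $U$ and any fixed $T$, the chain rule and conditioning on $U$ give
$$\begin{aligned}
\mathsf d\big(T(V'+U)\big)&\le m-\mathsf d\big(V'+U\mid T(V'+U),U\big)\\
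&=m-\mathsf d(V'\mid TV')=\mathsf d(TV).
\end{aligned}$$
Let $\pi_\pm(x,s)=x\pm As$. These two maps are jointly invertible, and $\pi_\pm J_A=\pm\pi_\pm$. Since $U$ and $-U$ are both absorbed,
$$\begin{aligned}
\mathsf d(V'+J_AU)&\le\mathsf d\big(\pi_+(V'+U)\big)+\mathsf d\big(\pi_-(V'-U)\big)\\
&\le\mathsf d(Y_A)+\mathsf d(Y_{-A})\le m.
\end{aligned}$$

*(iii) The two halves of an absorbed variable $U=(U^x,U^s)$ determine each other.* The second half of $V'+U$ is a full variable plus an independent one, so it has $\mathsf d=m$. It therefore determines $V'+U$. Hence $\mathsf d(U\mid U^s,V')=0$, and by independence $\mathsf d(U\mid U^s)=0$. Applying this to $J_{A_0}U$ gives $\mathsf d(U\mid U^x)=0$.

In particular, $X$ is full. It follows that every $A\in\mathcal A$ is invertible. Indeed, if $vA=0$ for a nonzero row vector $v$, then $Y_A$ and $Y_{-A}$ each determine $vX$, and together they determine $X$. Then (4) and (5) would give $1+m\le m$.

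**Step 3: From absorption to an identity.** Let $\mathcal G$ be the additive group generated by the pairs $g_A=(A,A^{-1})$ for $A\in\mathcal A$. By (i) and (ii), $(\phi S_j,\psi X_j)$ is absorbed whenever $(\phi,\psi)\in\mathcal G$.

Take any finite array with entries $(\phi_{ij},\psi_{ij})\in\mathcal G$. By (i) and (iii), the variables $\sum_j\phi_{ij}S_j$ and $\sum_j\psi_{ij}X_j$ determine each other for every $i$. The stacks $(S_j)_j$ and $(X_j)_j$ are full, so (4) shows that the two block matrices have equal rank:
$$\operatorname{rank}[\phi_{ij}]=\operatorname{rank}[\psi_{ij}]. \tag{11}$$

We now use two published results.

- A path-connected additive subgroup of a finite-dimensional real vector space is a linear subspace. This is a special case of Yamabe's theorem [18].
- Let $(\Phi_i)$ and $(\Psi_i)$ be finite tuples of $m\times m$ matrices over a field. Suppose that $\sum_iT_i\otimes\Phi_i$ and $\sum_iT_i\otimes\Psi_i$ have equal rank for all tuples $(T_i)$ of matrices of a common size. Then there are invertible $B,K$ with $\Psi_i=B\Phi_iK^{-1}$ for all $i$ [19, Thm. 5.2].

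We may assume $A_0\in\mathcal A_+$. Each difference $g_A-g_{A_0}$ with $A\in\mathcal A_+$ is joined to zero by a path of such differences. The subgroup $\mathcal I\subset\mathcal G$ that they generate is therefore path-connected, and so it is a real subspace.

Choose $A^{(0)}=A_0,A^{(1)},\dots,A^{(h)}\in\mathcal A_+$ whose pairs span all the $g_A$ over $\mathbb R$. For real matrices $T_i$ of a common size,
$$\sum_iT_i\otimes g_{A^{(i)}}=\Big(\sum_iT_i\Big)\otimes g_{A_0}+\sum_iT_i\otimes\big(g_{A^{(i)}}-g_{A_0}\big).$$
Multiply all the $T_i$ on the left and right by common invertible matrices, so that $\sum_iT_i$ has entries 0 and 1. This changes neither rank. The array now has entries in $\mathbb Zg_{A_0}+\mathcal I\subset\mathcal G$, so (11) applies.

The second result gives $A^{-1}=BAK^{-1}$ for each $A^{(i)}$. This relation is linear in $g_A$, so it holds on all of $\mathcal A$. It is equivalent to (2).

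**Step 4: The case $m_s<m$.** Now $\mathsf d(Y_A)\le m_s/2$ and $\mathsf d(V)=m_s$. By (5), if $A$ has full column rank, then any variable determined by each of $Y_A$ and $Y_{-A}$ has $\mathsf d=0$.

Rotate coordinates so that the last $m-m_s$ rows of $A_0$ vanish. Write $A^\uparrow,A^\downarrow$ and $X^\uparrow,X^\downarrow$ for the upper and lower blocks. Taking $A=A_0$ gives $\mathsf d(X^\downarrow)=0$. For any full-rank $A\in\mathcal A$, each of $Y_{\pm A}$ then determines $A^\downarrow S$, so $A^\downarrow=0$ by (4). In particular $A_1^\downarrow=0$.

The upper blocks thus form an admissible square set, with $\mathsf d(X^\uparrow+A^\uparrow S)\le m_s/2$. Steps 1–3 give $A^\uparrow B'A^\uparrow=K'$ with $K'$ invertible. So every $A\in\mathcal A$ has full rank, every $A^\downarrow$ vanishes, and (2) holds with $B=(B'\ \ 0)$. ∎

**Remark 1:** The ball of [5] contains $0$ and so violates (2). In contrast, the complex set
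$$\{\pm e^{\mathrm iT}:\ T\in\mathbb R^{M\times M},\ \|T\|\le\pi\}$$
is admissible and satisfies $A\bar A=I$. Hence (2) holds with $B$ and $K$ equal to conjugation. This set has real dimension $M^2$, half that of the ball, and its singular values vary continuously when $M\ge2$. It has the same degrees of freedom as the two-point set $\{\pm I\}$.

**Remark 2:** The converse allows arbitrary nonlinear codes and blocklengths. Thus, on admissible sets, if any code attains (1), then the two-symbol strategy does. When (2) fails, the theorem gives strict inequality but no numerical gap.

**Remark 3:** Connectedness enters only in Step 3, where it turns integer coefficients into real ones. Identity (11) holds without it.

## IV. Channels with Reciprocal Spin

Let the channel be complex with $M_s=M$. Write $\mathbb U(M)$ for the unitary group and $\chi$ for complex conjugation. When the stretch is known and the carrier phase is not, condition (2) has a physical interpretation.

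**Corollary 4.** *Let $\mathcal A\subset\mathbb U(M)$ be nonempty, compact, path-connected and invariant under multiplication by $e^{\mathrm i\theta}$. Then $\mathsf{DOF}=M/2$ if and only if $\mathcal A$ is reciprocal, in the sense that*
$$A^T=\Gamma_1A\Gamma_2\quad\text{for all }A\in\mathcal A$$
*for fixed invertible complex matrices $\Gamma_1,\Gamma_2$.*

*Proof.* The set is admissible. Applying (2) to $A$ and to $\mathrm iA$ gives $\mathrm iB\mathrm i=B$, so $B$ is antilinear. Then $K$ is antilinear too, and we may write $B=\Gamma_2\chi$ and $K=\Gamma_1^{-1}\chi$. For maps of this form, (2) reads $\Gamma_1A\Gamma_2\bar A=I$. Since $\bar A^{-1}=A^T$, this is equivalent to reciprocity. ∎

The basic example is the set of symmetric unitary matrices, which are the scattering matrices of lossless reciprocal networks. Here the bound is also nearly tight at finite SNR.

**Corollary 5.** *Let $\mathcal A=\{A\in\mathbb U(M):A^T=A\}$ and $\sigma^2\ge1+P/M$. Then*
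$$\frac M2\log\Big(1+\frac PM\Big)-M\log\frac{\pi e}3\ \le\ C\ \le\ \frac M2\log\Big(1+\frac PM\Big).$$

*Proof.* Put $p=P/M$, $q=1+p$ and $\alpha=\sqrt{p/q}$. Apply Lemma 2 in real coordinates with $\ell=1$ and $L=\alpha\chi$. The map $A^{-1}\chi$ is an orthogonal involution that anticommutes with $\mathrm i$. Its eigenvalues $1$ and $-1$ therefore each have multiplicity $M$. The denominator in (3) is
$$\big[(1+q(1+\alpha)^2)(1+q(1-\alpha)^2)\big]^M=(4q)^M.$$
The numerator is $q^{2M}$, which gives the lower bound.

The upper bound is the antipodal argument of [3]–[5]. Split the interference as in Lemma 3, with $S$ of variance $q$ per real entry, and test $A=\pm I$. The two outputs $X\pm S+Z$ have average power at most $p+q+1=2q$ per entry. Their joint differential entropy given $\Omega$ is $h(2S)+h(Z)$. Their mutual informations with $\Omega$ thus sum to at most
$$2Mn\big[\log(2q)-\tfrac12\log(4q)\big]=Mn\log q.$$
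Fano's inequality completes the proof. ∎

**Remark 4:** The upper value is the one that [5, Thm. 1] assigns to a white input when the amplification is unbounded. The gap $\log(\pi e/3)$ is less than 1.51 bits per antenna. The transmitter sends only a scaled conjugate of a lattice residue.

## V. High-SNR Behavior with Arbitrary Spin

Without reciprocity, (1) can be loose by an unbounded factor. Spin alone, however, cannot remove all the degrees of freedom.

**Theorem 6.** *Let $M_s=M$. Let $\mathcal A$ be the unitary group for the complex channel, or the orthogonal group for the real channel. Then*
$$\frac12\ \le\ \mathsf{DOF}\ \le\ \sum_{k=1}^M\binom{2k}k4^{-k}\ <\ 2\sqrt{\frac M\pi}.$$

*Proof.* For the complex lower bound, arrange $\ell=M$ channel uses as the columns of a square matrix $R$, and take $L(R)=R^\dagger$. Write $A=Q\operatorname{diag}(e^{\mathrm i\theta_j})Q^\dagger$ with $Q$ unitary. For all real $\tau_1,\dots,\tau_M$, the matrix
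$$R=Q\operatorname{diag}\big(\mathrm i\tau_je^{-\mathrm i\theta_j/2}\big)Q^\dagger$$
satisfies $AR+R^\dagger=0$. Lemma 2 with $\rho=M$ gives $C\ge\frac12\log P-O(1)$. For the real channel, combine two real uses into one complex use.

For the upper bound, take $V$ from Lemma 3. In the complex case, halve $\mathsf d$ so that it counts complex dimensions.

We will average over random frames and subspaces, independent of the code, by adjoining them to $\Omega$. All variables below are linear images of $V$ with bounded coefficients, so their normalized entropies are uniformly bounded. By bounded convergence, a linear relation with almost surely finite coefficients still implies determination.

Let $u_1,\dots,u_M$ be the rows of a Haar-distributed $A$. Put $y_k=x_k+u_kS$, where $x_k$ is row $k$ of $X$. For a subspace $\mathcal F$ of row vectors, let $S_{\mathcal F}$ be $S$ multiplied by an orthonormal basis of $\mathcal F$. For $k+i\le M$, define
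$$f(k,i)=\mathsf d(y_1,\dots,y_k,S_{\mathcal F}),$$
where $\mathcal F$ is a uniformly random $i$-dimensional subspace orthogonal to $u_1,\dots,u_k$. Then $f(0,i)=i$, and Lemma 3 gives $f(M,0)\le M-\mathsf{DOF}$.

Fix $k\ge1$. Given $u_1,\dots,u_{k-1}$ and $\mathcal F$, the row $u_k$ is uniform on the unit sphere of their orthogonal complement. That complement has dimension $w=M-k-i+1$. Draw $v_1,\dots,v_w$ uniformly from the same sphere, independently of each other and of $u_k$. Put
$$\mathcal F_j=\mathcal F+\operatorname{span}(v_1,\dots,v_j),\qquad f_j=\mathsf d(y_1,\dots,y_k,S_{\mathcal F_j}).$$

For $j<w$, reflect $u_k$ in the hyperplane orthogonal to $v_{j+1}$, and let $y_k'$ be the resulting output. The reflection preserves the joint law. Moreover, $y_k-y_k'$ is almost surely a nonzero multiple of $v_{j+1}S$. Apply (5) to the tuple defining $f_j$ and to the same tuple with $y_k'$ in place of $y_k$. Since $\mathcal F_j$ is uniform among subspaces of dimension $i+j$ orthogonal to $u_1,\dots,u_{k-1}$, we obtain
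$$2f_j\ge f_{j+1}+f(k-1,i+j).$$
Also $f_0=f(k,i)$ and $f_w\ge f(k-1,i+w)$. Therefore
$$f(k,i)\ge\mathbb E\,f\big(k-1,\ i+\min(\xi,w)\big),\qquad \Pr(\xi=j)=2^{-j-1},\quad j\ge0.$$

In this recursion, the slack $t=M-k-i$ moves to $(t+1-\xi)^+$. Start at $(k,i)=(M,0)$ and take $M$ steps with independent $\xi_1,\dots,\xi_M$. This gives $f(M,0)\ge M-\mathbb E\,t_M$, so $\mathsf{DOF}\le\mathbb E\,t_M$.

Let $\zeta_k=k-\xi_1-\dots-\xi_k$. Reversing time shows that $t_M$ has the law of $\max_{0\le k\le M}\zeta_k$. The Kac–Spitzer formula for the expected maximum of a random walk [20] states that
$$\mathbb E\max_{0\le k\le M}\zeta_k=\sum_{k=1}^M\frac{\mathbb E\,\zeta_k^+}{k}.$$
The probabilities $p_j=\Pr(\zeta_k=k-j)=\binom{k+j-1}j2^{-k-j}$ satisfy $(k-j)p_j=2(j+1)p_{j+1}-2jp_j$. Summing over $j<k$ gives
$$\mathbb E\,\zeta_k^+=2kp_k=k\binom{2k}k4^{-k}.$$
The last inequality of the theorem follows from $\binom{2k}k4^{-k}\le1/\sqrt{\pi k}$. ∎

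**Remark 5:** The upper bound also applies to the square ball of [5], which contains a scaled copy of the group. It replaces $M/2$ by $7/8$ for $M=2$, by $19/16$ for $M=3$, and by $O(\sqrt M)$ in general. In the other direction, time sharing shows that a converse which tests every spin, but only $J$ scalar stretch values, cannot give a bound below $1/(2J)$.

**Remark 6:** On $2M$ antennas, the set $\{A\oplus A^T:A\in\mathbb U(M)\}$ is reciprocal and has exactly $M$ degrees of freedom. The set $\{A\oplus A:A\in\mathbb U(M)\}$ describes two uses of the channel of Theorem 6, and has fewer than $4\sqrt{M/\pi}$. The two sets have the same dimension and the same singular values.

## VI. Summary

We characterized the admissible uncertainty sets that attain the Kao–Sabharwal prelog when $M_s\le M$. They are exactly those on which $ABA$ is a fixed injective map, and a two-symbol lattice strategy attains the prelog on all of them. For connected, phase-invariant families of spins, the condition is reciprocity. For arbitrary spin, we proved a lower bound of $1/2$ and an upper bound of order $\sqrt M$. We have not closed that gap for $M\ge2$, and we have not treated $M_s>M$.
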